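\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{On the rate of splitting methods for the resolvent of a sum of
maximal monotone operators with a stable multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The resolvent of a sum of two maximal monotone operators, where it exists, can
be computed from the individual resolvents with error $O(1/k)$ after $k$
iterations. This paper relates the attainable rate to the stability of the
Lagrange multiplier. Suppose that moving the given point by $\tau$ moves the
multiplier by at most $\omega(\tau)$, uniformly over translations of one
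operator, where $\omega$ is nondecreasing and $\omega(\tau)/\tau\ge1$ is
nonincreasing. We construct a splitting method which reaches accuracy $\eps$ in
$O(\eps^{-1}\omega(\eps)\log^2(1/\eps))$ iterations. Its error is
$O(k^{-1/(1-\theta)})$ for a H\"older modulus of exponent $\theta<1$, and
$O(e^{-c\sqrt{k/M}})$ for a Lipschitz modulus with constant $M$. Among methods
that stay in the span of the computed vectors, these two rates have optimal order
and the general bound is optimal up to the logarithmic factor. As an application,
we obtain a first-order method for separable convex programs with linear
constraints and a Kuhn--Tucker pair. Its iteration count is nearly linear in a
condition number of the constraint matrix, and depends on the other data only
through the logarithm of the size of that pair.
\end{abstract}

\section{Introduction}

Let $H$ and $G$ be real Hilbert spaces, let $A\colon G\rightrightarrows G$ and
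$B\colon H\rightrightarrows H$ be maximal monotone, and let $K\colon H\to G$ be
linear and normalized so that $\|K\|\le1$. For a given $z\in H$, this paper
studies the problem
\begin{equation}\label{P}
\mbox{find } x\in H \mbox{ such that } z\in x+K^*A(Kx)+B(x).
\end{equation}
We assume that a solution $x^*$ exists; it is then unique. When $G=H$ and $K=I$,
it is the value $J_{A+B}(z)$ of the resolvent of the sum. A \emph{multiplier} is
a point $u^*\in A(Kx^*)$ with $z\in x^*+K^*u^*+B(x^*)$. A splitting method has
access to $K$, $K^*$ and the resolvents $J_{rA}$, $J_{rB}$ for scalars $r>0$.

For $K=I$, Arag\'on Artacho and Campoy \cite{AC} obtained a strongly convergent
method of Douglas--Rachford type. Matsushita \cite{Mat} let its parameter vary as
in Davis and Yin \cite{DY} and proved the error bound $O(1/k)$. This order cannot
be improved in general; see \cite{WS} for function values and \cite{CJRA} for the
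distance to the solution. Linear convergence is known when one operator is
Lipschitz continuous \cite{DP}, or when the whole primal--dual system satisfies
an error bound, as it does in linear programming \cite{AHLL}. The first
assumption excludes problems with two nonsmooth terms. The second can involve
very poor constants. Even for totally unimodular linear programs, the resulting
iteration bound is proportional to the largest entry of the cost and the
right-hand side \cite{Hin}.

Our goal is to show that only one part of such an error bound is needed. Consider
the perturbed system
\begin{equation}\label{adm}
u\in A(Kx+d),\qquad z+g\in x+K^*u+B(x),
\end{equation}
where $g\in H$ moves the given point and $d\in G$ translates $A$. Let $U(g,d)$
be the set of all $u$ for which (\ref{adm}) holds with some $x$. We call
$\omega\colon[0,\infty)\to[0,\infty)$ a \emph{modulus} if $\omega$ is
nondecreasing and $\omega(\tau)/\tau$ is nonincreasing and at least $1$ for
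$\tau>0$. Problem (\ref{P}) \emph{has modulus} $\omega$ if
\begin{equation}\label{mod}
U(g,d)\subset U(0,d)+\{v\in G:\|v\|\le\omega(\|g\|)\}
\qquad(g\in H,\ d\in G).
\end{equation}
This inclusion is required for every translation $d$, but it never compares two
different translations. As $d$ varies, $U(0,d)$ may jump or become empty.

Firstly, we construct a splitting method whose parameters depend only on
$\omega$ and on a number $R$ with $\|x^*\|\le R$ and $\|u^*\|\le\omega(R)$. Under
(\ref{mod}), it finds $x^*$ to accuracy $\eps<R$ in
\begin{equation}\label{dini}
O\left(\int_\eps^{2R}\frac{\omega(\tau)}{\tau^2}\log\frac{2\tau}{\eps}\,d\tau\right)
\end{equation}
iterations (Theorem \ref{main}). In particular, we obtain the following errors
after $k$ iterations.
\begin{center}
\begin{tabular}{lll}
variation of the multiplier & $\omega(\tau)$ & error\\ \hline
bounded & $\max\{\tau,M\}$ & $O(1/k)$\\
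H\"older, $0<\theta<1$ & $\max\{\tau,M\tau^\theta\}$ & $O(k^{-1/(1-\theta)})$\\
Lipschitz, $M\ge1$ & $M\tau$ & $O(e^{-c\sqrt{k/M}})$
\end{tabular}
\end{center}
The operators need not be linear, single-valued or subdifferentials. If
$\|u^*\|\le R$, knowledge of $\omega$ can be dispensed with at the price of
logarithmic factors (Corollary \ref{adaptive}).

Secondly, we prove lower bounds for all methods that stay in the span of $z$ and
the computed resolvent values (Theorem \ref{lower}). For each modulus in the
table they match (\ref{dini}) up to a constant factor when $\eps$ is small. For
an arbitrary modulus, they show that the worst-case number of resolvent
evaluations is $\omega(\eps)/\eps$ up to a factor $O(\log^2(R/\eps))$.

Finally, we verify (\ref{mod}) for two classes of nonsmooth problems. If $K$ is a
matrix and $A$ and $B$ act coordinatewise, then (\ref{mod}) holds with
$\omega(\tau)=\chi(K)\tau$, where
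\begin{equation}\label{chi}
\chi(K)=\|K\|\max\{\|F^{-1}\|: F \mbox{ is a nonsingular square submatrix of } K\}.
\end{equation}
Hence a separable convex program with linear constraints and a Kuhn--Tucker pair
of size at most $R$ can be solved to residual $\eps$ with
$O(\chi\log^2(2\chi R/\eps))$ matrix--vector products and coordinatewise proximal
steps (Corollary \ref{zero}). The closest earlier result is that of Cole,
Hertrich, Tao and V\'egh \cite{CHTV}. They gave a first-order method for linear
programming which depends only logarithmically on the cost and the right-hand
side. Their bound is cubic in the circuit imbalance of the matrix. Ours is linear
in it up to logarithms, and the objective may be nonlinear. The second class
consists of a bounded pointwise operator and an operator that is accretive in
$L^1$. There the distance to the solution is $O(1/k^2)$, independently of any
discretization.

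Section 2 collects preliminary facts, and Section 3 examines the perturbed
system. The method, its analysis and the lower bounds are in Section 4. Section 5
contains the applications, and Section 6 lists what remains open.

\section{Basic definitions and preliminaries}

For a maximal monotone operator $T$ on a Hilbert space and $r>0$, we write
$J_{rT}=(I+rT)^{-1}$. We use the following standard facts from \cite{BC}. Both
$J_{rT}$ and $I-J_{rT}$ are everywhere defined and firmly nonexpansive, and
\begin{equation}\label{moreau}
J_{rT^{-1}}(y)=y-rJ_{r^{-1}T}(y/r).
\end{equation}
The graph of $T$ is sequentially closed in the weak--strong topology. The sum of
$T$ and an everywhere defined, Lipschitz continuous monotone mapping is maximal
monotone. If $T$ is $1$-strongly monotone, that is, if $T-I$ is monotone, then
$T$ has exactly one zero and $J_{rT}$ is $(1+r)^{-1}$-Lipschitz.

For $t>0$, define
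\[
\E_T(t;x)=\inf\{\|x-p\|+t\|q\|: q\in T(p)\}.
\]
This is the $K$-functional of nonlinear interpolation theory \cite{DB}.

\begin{proposition}\label{K}
Let $T$ be maximal monotone and let $s,t>0$.
\begin{enumerate}
\item[{\rm(i)}] $\E_T(t;\cdot)$ is $1$-Lipschitz,
$\E_T(s;x)\le\max\{1,s/t\}\E_T(t;x)$, and $\E_T(t;x)\le\|x-p\|$ whenever
$0\in T(p)$.
\item[{\rm(ii)}] $\|x-J_{tT}(x)\|\le\E_T(t;x)$.
\item[{\rm(iii)}] $\E_T(t;J_{sT}(x))\le\min\{\E_T(t;x),\,(t/s)\E_T(s;x)\}$.
\item[{\rm(iv)}] If $T$ is $1$-strongly monotone with zero $p^*$ and $s\ge1$,
then $\|J_{sT}(x)-p^*\|\le\E_T(s;x)/(1+s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from the definition. Let $q\in T(p)$. Since $p=J_{tT}(p+tq)$, we
have $\|p-J_{tT}(p)\|\le t\|q\|$. The nonexpansiveness of $I-J_{tT}$ now gives
(ii). The pair $(J_{sT}(p),(p-J_{sT}(p))/s)$ lies in the graph of $T$, and its
second component has norm at most $\|q\|$. This gives the first bound in (iii).
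The pair $(J_{sT}(x),(x-J_{sT}(x))/s)$ and (ii) give the second. In (iv), we have
$\|p-p^*\|\le\|q\|$, and hence $\|x-p^*\|\le\E_T(s;x)$. It remains to apply
$J_{sT}$, which fixes $p^*$.
\end{proof}

The next result will be needed in Section 5.

\begin{theorem}[\cite{BT}]\label{BTthm}
Let $N$ be a real matrix of full column rank. For any positive weights on the
equations, the weighted least squares solution of $Nv=b$ lies in the convex hull
of the solutions of the nonsingular square subsystems obtained by selecting
equations from $Nv=b$.
\end{theorem}

Throughout, $C$ denotes an absolute constant whose value may change.

\section{Some properties of the perturbed system}

We call $(x,u,g,d)$ \emph{admissible} if it satisfies (\ref{adm}). Adding the
monotonicity inequalities for $A$ and $B$ shows that any two admissible
quadruples satisfy
\begin{equation}\label{mono}
\|x-x'\|^2\le\pair{x-x'}{g-g'}+\pair{u-u'}{d-d'}.
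\end{equation}

We first eliminate $x$. Put
\[
X_g(u)=J_B(z+g-K^*u),\qquad \Phi_g(u)=A^{-1}(u)-KX_g(u),
\]
and write $X=X_0$ and $\Phi=\Phi_0$. The mapping $-KX_g$ is monotone and
Lipschitz continuous, so $\Phi_g$ is maximal monotone. A quadruple is admissible
exactly when $x=X_g(u)$ and $d\in\Phi_g(u)$. Thus $U(g,d)=\Phi_g^{-1}(d)$, and
the multipliers of (\ref{P}) are the zeros of $\Phi$.

\begin{proposition}\label{equiv}
Condition (\ref{mod}) holds if and only if
\begin{equation}\label{mod2}
\|J_{t\Phi_g}(w)-J_{t\Phi}(w)\|\le\omega(\|g\|)
\qquad(g\in H,\ w\in G,\ t>0).
\end{equation}
\end{proposition}

\begin{proof}
Assume (\ref{mod}). Let $u=J_{t\Phi_g}(w)$ and $d=(w-u)/t$, so that
$u\in U(g,d)$. Choose $u'\in U(0,d)$ with $\|u-u'\|\le\omega(\|g\|)$, and let
$w'=u'+td$. Then $(I-J_{t\Phi})(w')=td$, and therefore
\[
\|u-J_{t\Phi}(w)\|=\|(I-J_{t\Phi})(w)-(I-J_{t\Phi})(w')\|
\le\|w-w'\|=\|u-u'\|.
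\]

Conversely, assume (\ref{mod2}) and let $u\in U(g,d)$. Then
$u=J_{t\Phi_g}(u+td)$ for all $t>0$. Hence $u_t=J_{t\Phi}(u+td)$ satisfies
$\|u_t-u\|\le\omega(\|g\|)$ and $d+(u-u_t)/t\in\Phi(u_t)$. Along some sequence
$t\to\infty$, the points $u_t$ converge weakly to a point $u'$. It satisfies
$d\in\Phi(u')$ and $\|u'-u\|\le\omega(\|g\|)$.
\end{proof}

Next we eliminate the dual variable. For $t>0$ and $u\in G$, put
\[
V_{t,u}(\xi)=J_{tA^{-1}}(u+tK\xi),\qquad
\Psi_{t,u}(\xi)=\xi-z+B(\xi)+K^*V_{t,u}(\xi).
\]
The operator $\Psi_{t,u}$ is maximal monotone and $1$-strongly monotone.

\begin{proposition}\label{psi}
Let $\gamma\in\Psi_{t,u}(\xi)$ and $v=V_{t,u}(\xi)$. Then
$(\xi,v,\gamma,(u-v)/t)$ is admissible. The zero of $\Psi_{t,u}$ is
$X(J_{t\Phi}(u))$. If (\ref{mod}) holds, then
\[
\|v-J_{t\Phi}(u)\|\le\omega(\|\gamma\|).
\]
\end{proposition}

\begin{proof}
The definition of $v$ says that $v\in A(K\xi+(u-v)/t)$, which proves
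admissibility. It follows that $\xi=X_\gamma(v)$ and $v=J_{t\Phi_\gamma}(u)$.
Taking $\gamma=0$ identifies the zero, and (\ref{mod2}) gives the estimate.
\end{proof}

\begin{remark}\rm
The estimate is independent of $t$. A small residual $\gamma$ therefore yields an
accurate proximal step for $\Phi$, however long that step is. We assume no
corresponding estimate for the primal variable. Its place will be taken by
(\ref{mono}), applied between neighboring values of $t$.
\end{remark}

\section{Convergence analysis}

The method consists of cycles, and each cycle is a sequence of approximate
proximal steps. Fix $\eta=2^{-15}$. We have made no attempt to optimize this or
any other numerical constant.

\emph{One step.} Let $s,t>0$ with $m=\sqrt{st}\ge2$, and give $H\times G$ the
Hilbert norm
\[
\|(a,b)\|_{s,t}^2=\|a\|^2/s+\|b\|^2/t.
\]
Given $w_0=(x,u)$, define
\[
Q(a,b)=\bigl(a-x+s(a-z+B(a))\bigr)\times\bigl(b-u+tA^{-1}(b)\bigr)
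\]
and $S(a,b)=(sK^*b,-tKa)$. With $h=1/(2m)$, iterate
\begin{equation}\label{inner}
y_i=J_{hQ}(w_i-hSw_i),\qquad w_{i+1}=y_i-hS(y_i-w_i),
\end{equation}
and set $T_{s,t}(x,u)=w_{\lceil44m\rceil}$. Here
\[
J_{hQ}(a,b)=\left(
J_{\frac{hs}{1+h+hs}B}\Bigl(\frac{a+hx+hsz}{1+h+hs}\Bigr),\
J_{\frac{ht}{1+h}A^{-1}}\Bigl(\frac{b+hu}{1+h}\Bigr)\right).
\]
An \emph{iteration} always means one execution of (\ref{inner}). By
(\ref{moreau}), it uses one resolvent of $A$, one resolvent of $B$, and two
products with each of $K$ and $K^*$.

\emph{One cycle.} Given a tolerance $\phi>0$, let $\rho_0=\omega(\phi)$ and
define, for $j\ge0$,
\begin{equation}\label{par}
\begin{aligned}
\phi_j&=2^j\phi,&\qquad
\rho_{j+1}&=\max\{\omega(\phi_{j+1}),\tfrac32\rho_j\},\\
s_j&=4\cdot16^{-j},&
t_j&=\rho_j^2/(\eta^2s_j\phi_j^2).
\end{aligned}
\end{equation}
Note that $\sqrt{s_jt_j}=\rho_j/(\eta\phi_j)\ge2$. The cycle of tolerance $\phi$
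and depth $L\ge1$ applies $T_{s_j,t_j}$ successively at the levels
\[
j=0,1,\dots,L-1,L,L-1,\dots,1,0.
\]
We denote the resulting mapping by $\mathcal C_{\phi,L}$.

\emph{The method.} Given $R>0$, start from $(x^{(0)},u^{(0)})=(0,0)$ and let
\begin{equation}\label{alg}
(x^{(n+1)},u^{(n+1)})=\mathcal C_{2^{-n}R,\,8n+1}(x^{(n)},u^{(n)}),
\qquad n=0,1,\dots.
\end{equation}

\subsection{Connections to other existing methods}

The mapping $T_{s,t}$ approximates one step of Rockafellar's proximal method of
multipliers \cite{Roc}, with primal step size $s$ and dual step size $t$.
Iteration (\ref{inner}) is Tseng's method \cite{Tse}, applied to the monotone and
skew parts of the primal--dual operator as in \cite{BAC}. What is new in
(\ref{alg}) is the schedule (\ref{par}) and its analysis.

Cycles of geometrically spaced parameters go back to Peaceman and Rachford
\cite{PR}, who analyzed them for commuting matrices. The order in which we visit
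the levels is that of a multigrid V-cycle. The convergence results for variable
step sizes in \cite{LT,ABDT} concern parameter sequences that converge, whereas
ours oscillate over a growing range.

The parameters $r_k$ of \cite{Mat} decrease to zero. That method needs no
assumption such as (\ref{mod}), so its convergence theorem is not contained in
ours. On the other hand, it remains sublinear on the simplest problems. For
$A=B=0$, its $k$th step multiplies the error by $(1+a_k^2)/(1+a_k)^2$, where
$a_k=r_k(1-\beta)/\beta\to0$ and $\beta$ is the fixed parameter of that method.

\subsection{Convergence of (\ref{alg})}

In this subsection we assume (\ref{mod}) and fix a multiplier $u^*$. We begin
with the accuracy of one step.

\begin{proposition}\label{step}
Let $\hat x=J_{s\Psi_{t,u}}(x)$, $\hat u=V_{t,u}(\hat x)$ and
$\hat w=(\hat x,\hat u)$. Then
\[
\|T_{s,t}(x,u)-\hat w\|_{s,t}\le\eta\|(x,u)-\hat w\|_{s,t}.
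\]
\end{proposition}

\begin{proof}
We work in the norm $\|\cdot\|_{s,t}$. The operator $S$ is skew with norm at most
$m$, and $Q+S$ is $1$-strongly monotone with zero $\hat w$. From (\ref{inner}),
\begin{equation}\label{incl}
w_i-w_{i+1}\in h(Q+S)(y_i),\qquad \|w_{i+1}-y_i\|\le\tfrac12\|w_i-y_i\|.
\end{equation}
Hence $\pair{w_i-w_{i+1}}{y_i-\hat w}\ge h\|y_i-\hat w\|^2$. Expanding the inner
product gives
\begin{equation}\label{tseng}
\|w_{i+1}-\hat w\|^2\le\|w_i-\hat w\|^2-\tfrac34\|w_i-y_i\|^2
-\tfrac1m\|y_i-\hat w\|^2 .
\end{equation}
Since $m\ge2$, the right-hand side is at most
$(1-\frac1{2m})\|w_i-\hat w\|^2$. After $\lceil44m\rceil$ iterations, the
distance to $\hat w$ has been multiplied by at most $e^{-11}<\eta$.
\end{proof}

Now fix $\phi>0$. Since $\omega(2\tau)\le2\omega(\tau)$, the parameters
(\ref{par}) satisfy
\begin{equation}\label{ratios}
\frac32\le\frac{\rho_{j+1}}{\rho_j}\le2,\qquad
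\sum_{i<j}\rho_i\le2\rho_j,\qquad
\frac{t_{j+1}}{t_j}=\frac{4\rho_{j+1}^2}{\rho_j^2}\in[9,16].
\end{equation}
We measure a dual point at all levels simultaneously by the numbers
\[
D_i(u)=\E_\Phi(t_i;u),\qquad i\ge0.
\]
They control the primal error even when $u$ is far from every multiplier.

\begin{proposition}\label{chain}
If $D_i(u)\le c\rho_i$ for all $i\ge0$, then the zero of $\Psi_{t_0,u}$ lies
within $8c\eta\phi$ of $x^*$.
\end{proposition}

\begin{proof}
Let $p_i=J_{t_i\Phi}(u)$ and $q_i=(u-p_i)/t_i$. Then $(X(p_i),p_i,0,q_i)$ is
admissible, and $\|u-p_i\|\le c\rho_i$ by Proposition \ref{K}(ii). By
(\ref{mono}) and (\ref{ratios}),
\[
\|X(p_i)-X(p_{i+1})\|^2\le3c\rho_i\cdot\frac{11}{9}\frac{c\rho_i}{t_i}
\le4c^2\eta^2s_i\phi_i^2=(4c\eta2^{-i}\phi)^2.
\]
Moreover,
\[
\|X(p_i)-x^*\|^2\le\|p_i-u^*\|\,\|q_i\|\le\|u-u^*\|^2/t_i\to0.
\]
Summation gives $\|X(p_0)-x^*\|\le8c\eta\phi$, and $X(p_0)$ is the required zero
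by Proposition \ref{psi}.
\end{proof}

The following proposition is the main step of the analysis.

\begin{proposition}\label{cycle}
Suppose that
\begin{equation}\label{start}
\|x_0-x^*\|\le\phi,\qquad\|u_0-u^*\|\le\rho_L,\qquad
D_i(u_0)\le88\rho_i\quad(i\ge0).
\end{equation}
Then $(x,u)=\mathcal C_{\phi,L}(x_0,u_0)$ satisfies
\[
\|x-x^*\|\le\phi/2,\qquad\|u-u^*\|\le11\rho_L,\qquad
D_i(u)\le11\rho_i\quad(i\ge0).
\]
\end{proposition}

\begin{proof}
Number the steps of the cycle by $k=0,\dots,2L$. Step $k$ has level
$j=j(k)=L-|L-k|$ and maps $(x_k,u_k)$ to $(x_{k+1},u_{k+1})$. Write
\[
\Psi_k=\Psi_{t_j,u_k},\qquad V_k=V_{t_j,u_k},\qquad
\bar u_k=J_{t_j\Phi}(u_k),
\]
and let $\hat x_k=J_{s_j\Psi_k}(x_k)$ and $\hat u_k=V_k(\hat x_k)$. For $i\ge0$,
put
\[
\pi_i^k=\frac{\E_{\Psi_k}(s_i;x_k)}{s_i\phi_i},\qquad
\hat\pi_i^k=\frac{\E_{\Psi_k}(s_i;\hat x_k)}{s_i\phi_i}.
\]
We prove by induction on $k$ that
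\begin{equation}\label{ind}
D_{j(k)}(u_k)\le92\rho_{j(k)}\qquad\mbox{and}\qquad\pi_{j(k)}^k\le\tfrac12.
\end{equation}
For $k=0$, the first inequality is assumed. Propositions \ref{K}(i) and
\ref{chain} give
\begin{equation}\label{pi0}
\pi_0^0\le(1+704\eta)/4\le\tfrac13.
\end{equation}
Steps 1--4 below carry out the induction.

\emph{Step 1: the errors in one step.} Assume (\ref{ind}) at step $k$, and let
$j=j(k)$. By Proposition \ref{K}(ii), $\|x_k-\hat x_k\|\le s_j\phi_j/2$ and
$\|u_k-\bar u_k\|\le92\rho_j$. Since $(x_k-\hat x_k)/s_j\in\Psi_k(\hat x_k)$,
Proposition \ref{psi} gives $\|\hat u_k-\bar u_k\|\le\omega(\phi_j)\le\rho_j$.
Therefore
\begin{equation}\label{disp}
\|(x_k,u_k)-(\hat x_k,\hat u_k)\|_{s_j,t_j}^2
\le(\tfrac14+93^2\eta^2)s_j\phi_j^2\le s_j\phi_j^2.
\end{equation}
Proposition \ref{step} and the identity $\eta\sqrt{s_jt_j}\,\phi_j=\rho_j$ now
yield
\begin{equation}\label{err}
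\|x_{k+1}-\hat x_k\|\le\eta s_j\phi_j,\qquad\|u_{k+1}-\bar u_k\|\le2\rho_j.
\end{equation}

\emph{Step 2: the dual estimate.} By (\ref{err}) and Proposition \ref{K}, every
step at which (\ref{ind}) holds satisfies
\begin{align}
\|u_{k+1}-u^*\|&\le\|u_k-u^*\|+2\rho_j,\label{d0}\\
D_i(u_{k+1})&\le D_i(u_k)+2\rho_j,\label{d1}\\
D_i(u_{k+1})&\le(t_i/t_j)D_j(u_k)+2\rho_j\label{d2}
\end{align}
for all $i\ge0$. In the first half of the cycle, (\ref{start}), (\ref{d1}) and
(\ref{ratios}) give $D_j(u_j)\le88\rho_j+4\rho_j$. At level $L$, (\ref{d0}) gives
the better bound
\[
D_L(u_L)\le\|u_L-u^*\|\le5\rho_L.
\]
If $L\le k<2L$ and $D_j(u_k)\le5\rho_j$, then by (\ref{d2}),
\[
D_{j-1}(u_{k+1})\le\frac{5\rho_{j-1}^2}{4\rho_j}+2\rho_j\le5\rho_{j-1}.
\]
Hence
\begin{equation}\label{five}
D_{j(k)}(u_k)\le5\rho_{j(k)}\qquad(L\le k\le2L).
\end{equation}
Each of these estimates uses (\ref{ind}) only at earlier steps. Thus, if
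(\ref{ind}) holds at steps $0,\dots,k$ with $k<2L$, its first inequality holds at
step $k+1$.

\emph{Step 3: comparison of $\Psi_k$ and $\Psi_{k+1}$.} Assume (\ref{ind}) at
step $k<2L$, and its first inequality at step $k+1$. Let
$l=\max\{j(k),j(k+1)\}$. We claim that
\begin{equation}\label{transfer}
\pi_i^{k+1}\le\hat\pi_i^k+\frac{2^{i-l}}{12}
\qquad\mbox{whenever } i\le l \mbox{ and } \hat\pi_i^k<1.
\end{equation}
In the infimum defining $\hat\pi_i^k$, it is enough to consider
$\gamma\in\Psi_k(\xi)$ with $\|\gamma\|\le\phi_i\le\phi_l$. For such a pair, put
\[
\xi'=J_{s_i\Psi_{k+1}}(\xi+s_i\gamma),\qquad
\gamma'=\gamma+(\xi-\xi')/s_i\in\Psi_{k+1}(\xi').
\]
Let $\delta=\|\gamma-\gamma'\|$, $v=V_k(\xi)$, $v'=V_{k+1}(\xi')$ and
$\sigma=\rho_l(1+\delta/\phi_l)$. Since $\omega$ is a modulus,
$\omega(\|\gamma'\|)\le\omega(\phi_l+\delta)\le\sigma$. By Proposition \ref{psi},
$\|v-\bar u_k\|\le\sigma$ and $\|v'-\bar u_{k+1}\|\le\sigma$. Combining this with
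(\ref{ind}) and (\ref{err}), we obtain
\[
\|v-u_k\|\le93\sigma,\qquad\|v'-u_{k+1}\|\le93\sigma,\qquad
\|v-u_{k+1}\|\le3\sigma.
\]
Apply (\ref{mono}) to the two admissible quadruples provided by Proposition
\ref{psi}. As $\pair{\xi-\xi'}{\gamma-\gamma'}=-s_i\delta^2$, we get
\[
s_i\delta^2\le96\sigma\cdot93\sigma\Bigl(\frac1{t_{l-1}}+\frac1{t_l}\Bigr)
\le\frac{400^2\sigma^2}{t_l}=(400\eta)^2s_l(\phi_l+\delta)^2.
\]
Thus $\delta\le400\eta\,4^{i-l}(\phi_l+\delta)$. Because $400\eta\le1/2$, it
follows that $\delta\le800\eta\,2^{i-l}\phi_i$. Using the pair $(\xi',\gamma')$
and (\ref{err}), we find
\[
\E_{\Psi_{k+1}}(s_i;x_{k+1})
\le\|\hat x_k-\xi\|+s_i\|\gamma\|+2s_i\delta+\eta s_{j(k)}\phi_{j(k)}.
\]
Here $s_{j(k)}\phi_{j(k)}=8^{i-j(k)}s_i\phi_i\le8\cdot2^{i-l}s_i\phi_i$. Taking
the infimum over $(\xi,\gamma)$ and noting that $1608\eta<1/12$ proves
(\ref{transfer}).

\emph{Step 4: the primal estimate.} By Proposition \ref{K}(iii),
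\[
\hat\pi_i^k\le\pi_i^k\quad(i\ge0),\qquad
\hat\pi_{j(k)+1}^k\le\tfrac12\pi_{j(k)}^k.
\]
In the first half of the cycle, (\ref{transfer}) therefore gives
$\pi_{j+1}^{j+1}\le\frac12\pi_j^j+\frac1{12}$. By (\ref{pi0}), $\pi_i^i\le1/3$
for $i\le L$. Between step $i$ and step $2L-i$, the index $l$ takes each of the
values $i+1,\dots,L$ twice. Repeated use of (\ref{transfer}) gives
\[
\pi_i^k\le\frac13+\frac2{12}\sum_{l>i}2^{i-l}=\frac12
\qquad(i\le k\le2L-i).
\]
The bound at step $k+1$ uses (\ref{transfer}) only for the transitions up to the
one from $k$ to $k+1$. These are available by the induction hypothesis and Steps
2 and 3. Taking $i=j(k+1)$ completes the induction.

\emph{Step 5: the end of the cycle.} Let $k\in\{2L,2L+1\}$. By (\ref{d0}),
$\|u_k-u^*\|\le5\rho_L+6\rho_L$. In particular, $D_i(u_k)\le11\rho_i$ for
$i\ge L$. For $i<L$, the same bound follows from (\ref{five}) at step $2L-i$ and
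from (\ref{d1}).

Let $p$ be the zero of $\Psi_{2L}$. Proposition \ref{chain} gives
$\|p-x^*\|\le88\eta\phi$. Since $s_0=4$ and $\pi_0^{2L}\le1/2$, Proposition
\ref{K}(iv) gives $\|\hat x_{2L}-p\|\le2\phi/5$. By (\ref{err}),
\[
\|x_{2L+1}-x^*\|\le(4\eta+\tfrac25+88\eta)\phi\le\phi/2.\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Suppose that (\ref{P}) has modulus $\omega$, that $\|x^*\|\le R$, and that some
multiplier satisfies $\|u^*\|\le\omega(R)$. Then the sequence generated by
(\ref{alg}) satisfies
\[
\|x^{(n)}-x^*\|\le2^{-n}R.
\]
For $0<\eps<R$, accuracy $\eps$ is reached within
\[
C\int_\eps^{2R}\frac{\omega(\tau)}{\tau^2}\log\frac{2\tau}{\eps}\,d\tau
\le C\,\frac{\omega(\eps)}{\eps}\log^2\frac{4R}{\eps}
\]
iterations. In particular, the number of iterations is at most
\begin{enumerate}
\item[{\rm(i)}] $C(1-\theta)^{-2}M\eps^{\theta-1}+C\log^2(4R/\eps)$ if
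$\omega(\tau)=\max\{\tau,M\tau^\theta\}$ with $0\le\theta<1$;
\item[{\rm(ii)}] $CM\log^2(4R/\eps)$ if $\omega(\tau)=M\tau$ with $M\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (\ref{start}) holds for the first cycle, because
$D_i(0)\le\|u^*\|\le\rho_0$. Suppose it holds for some cycle with output $(x,u)$.
Use primes for the quantities of the next cycle, so that $\phi'=\phi/2$ and
$L'=L+8$. Induction on $i$ gives $\rho_i/2\le\rho_i'\le\rho_i$, and hence
$t_i'\le4t_i$. By Propositions \ref{cycle} and \ref{K}(i),
\[
\|x-x^*\|\le\phi',\qquad D_i'(u)\le44\rho_i\le88\rho_i',
\]
and $\|u-u^*\|\le11\rho_L\le\frac12(\frac32)^8\rho_L\le\rho'_{L'}$. Thus
(\ref{start}) holds for every cycle, which proves the error bound.

Let $\mu(\tau)=\omega(\tau)/\tau$. A step at level $j$ takes at most
$C\rho_j/\phi_j$ iterations. From
$\rho_{j+1}/\phi_{j+1}\le\mu(\phi_{j+1})+\frac34\rho_j/\phi_j$, we get
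\[
\sum_{j\le L}\rho_j/\phi_j\le4\sum_{j\le L}\mu(\phi_j).
\]
Since $\mu$ is nonincreasing, the cycle with index $p$ takes at most
\[
C\sum_{j=0}^{8p+1}\mu(2^{j-p}R)\le8C\sum_{i=0}^{p}\mu(2^{-i}R)
\]
iterations. The first $n$ cycles therefore take at most
\begin{equation}\label{count}
C\sum_{i=0}^{n-1}(n-i)\,\mu(2^{-i}R)
\end{equation}
iterations. Let $n=\lceil\log_2(R/\eps)\rceil$. For $i<n$, the interval
$[2^{-i}R,2^{1-i}R]$ lies in $[\eps,2R]$. On this interval,
$\mu(\tau)\ge\mu(2^{-i}R)/2$ and $2\tau/\eps\ge2^{n-i}$. Hence (\ref{count}) is
bounded by a constant times the stated integral. The remaining bounds follow by
integration.
\end{proof}

The method also produces solutions of (\ref{adm}) with known residuals.

\begin{corollary}\label{cert}
Under the assumptions of Theorem \ref{main}, the first iteration of the cycle of
tolerance $\phi$ yields an admissible quadruple $(x,u,g,d)$ with
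\[
\|x-x^*\|\le7\phi,\qquad\max\{\|g\|,\|d\|\}\le12\,\omega(\phi)/\eta.
\]
\end{corollary}

\begin{proof}
Here $s=4$, $t\ge1$ and $m=\omega(\phi)/(\eta\phi)$. Let $(x,u)=y_0$ and define
$g$ and $d$ by
\[
(sg,td)=(w_0-w_1)/h+w_0-y_0.
\]
The quadruple is admissible by (\ref{incl}). From (\ref{disp}) and (\ref{tseng}),
$\|w_0-y_0\|_{s,t}\le3\phi$. Thus $\|x-x^*\|\le6\phi+\phi$, and (\ref{incl})
gives $(s\|g\|^2+t\|d\|^2)^{1/2}\le(3m+1)3\phi\le12m\phi$.
\end{proof}

A selection rule in the manner of Lepski \cite{Lep} removes the need to know the
modulus.

\begin{corollary}\label{adaptive}
Suppose that $\|x^*\|\le R$ and $\|u^*\|\le R$, and let $\eps_n=2^{-n}R$. There
is a method whose only parameters are $R$ and an integer $k\ge1$, and which uses
at most $Ck$ iterations, with the following property. If (\ref{P}) has modulus
$\omega$, $n\ge1$ and $k\ge n^4\omega(\eps_n)/\eps_n$, then its error is at most
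$3\eps_n$.
\end{corollary}

\begin{proof}
For each integer $1\le i\le k^{1/4}$, run $i$ cycles of (\ref{alg}) with the
modulus $\omega_i(\tau)=ki^{-4}\max\{\tau,\eps_i\}$, and call the primal output
$\xi_i$. By (\ref{count}), this takes at most $Ck/i^2$ iterations. Return
$\xi_p$, where $p$ is the largest index such that $\|\xi_p-\xi_i\|\le2\eps_i$ for
all $i\le p$.

For $i\le n$, the assumption on $k$ gives $\omega(\eps_i)/\eps_i\le ki^{-4}$, and
hence $\omega\le\omega_i$. So $\|\xi_i-x^*\|\le\eps_i$ for these $i$. It follows
that $p\ge n$ and $\|\xi_p-x^*\|\le3\eps_n$.
\end{proof}

\subsection{Lower bounds}

Let $G=H$ and $K=I$. A \emph{span method with $k$ calls} computes
$v_1,\dots,v_k$, where $v_i$ is the value of $J_{r_iA}$ or $J_{r_iB}$ at a point
of $\mbox{span}\{z,v_1,\dots,v_{i-1}\}$. It returns a point of
$\mbox{span}\{z,v_1,\dots,v_k\}$. The coefficients, the parameters $r_i>0$ and
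the choice of operator may depend on the problem in any way. Method (\ref{alg})
is a span method with two calls per iteration.

\begin{theorem}\label{lower}
Let $\omega$ be a modulus and let $0<\eps\le R/8$. Suppose that every problem
with $K=I$ that satisfies the assumptions of Theorem \ref{main} is solved to
accuracy $\eps$ by some span method with $k$ calls. Then the following hold.
\begin{enumerate}
\item[{\rm(i)}] $k+1\ge\omega(\eps)/(16\eps)$.
\item[{\rm(ii)}] If $M\ge1$, $\omega(\tau)\ge M\tau$ for all $\tau$, and
$\eps\le R/M^8$, then
\[
k+2\ge\frac{M}{64\pi}\log^2\frac R\eps.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We adapt the chain construction of \cite{Nes,WS}. Let
$m=\omega(8\eps)/(8\eps)$. It suffices to prove $k+1\ge m/2$, so we may assume
$m\ge2$. Put $q=1-1/m$ and $\lambda=(1-q)^2/(4q)$. In $H=\ell^2$, consider the
subspaces
\[
Y=\{x:x_{2i-1}=x_{2i}\ (i\ge1)\},\qquad
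W=\{x:x_1=0,\ x_{2i}=-x_{2i+1}\ (i\ge1)\}.
\]
Let $Z=\{w\in W:\|w\|\le4m\eps\}$, and write $P$ for metric projections. Let $B$
be the normal cone operator of $Y$, and let $A(x)=P_Z(x/\lambda)$.

Since $A$ is monotone and Lipschitz continuous, (\ref{adm}) has a unique solution
for every $(g,d)$. Let $(x,u)$ and $(x',u')$ be the solutions for $(g,d)$ and
$(0,d)$. The firm nonexpansiveness of $P_Z$ gives
\[
\lambda\|u-u'\|^2\le\pair{g}{x-x'}-\|x-x'\|^2\le\|g\|^2/4.
\]
Hence $\|u-u'\|\le m\min\{\|g\|,8\eps\}\le\omega(\|g\|)$, and (\ref{mod}) holds.

Let $x^*_{2i-1}=x^*_{2i}=cq^i$, where $c>0$ is chosen so that $\|x^*\|=2\eps$.
Then $\|P_Wx^*\|/\lambda=2q\|x^*\|/(1-q)\le4m\eps$. Thus
$u^*=A(x^*)=P_Wx^*/\lambda$ and $\|u^*\|\le\omega(R)$. For $i\ge2$, coordinates
$2i-1$ and $2i$ of $x^*+u^*$ sum to
\[
2cq^i-cq^{i-1}(1-q)^2/(2\lambda)=0.
\]
Therefore $x^*$ solves (\ref{P}) for a suitable multiple $z$ of the first unit
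vector.

We have $J_{rB}=P_Y$, and $J_{rA}(w)-w$ is a scalar multiple of $P_Ww$. So the
output after $k$ calls is supported on the first $k+1$ coordinates. Its error is
at least $2\eps q^{k+1}\ge2\eps(1-(k+1)/m)$, which forces $k+1\ge m/2$.

(ii) We use the slow decay of the singular values of a Cauchy matrix; see
\cite{BeT} for the connection with rational approximation. Let $n=k+2$, and
regard $H=\mathbb C^{n\times n}$ as a real Hilbert space with the Frobenius norm.
For $j=1,\dots,n$, put
\[
a_j=\tfrac12e^{(j-1)h},\qquad
\alpha_j=a_j\bigl(1+\mathrm i\sqrt{M^2-1}\bigr),\qquad
\mbox{where } h=2\sqrt{\pi/(Mn)}.
\]
Define $(Ax)_{jl}=(\alpha_j-\frac12)x_{jl}$ and
$(Bx)_{jl}=(\bar\alpha_l-\frac12)x_{jl}$. These operators are linear and
monotone. Since $|\alpha_j-\frac12|\le Ma_j\le M|\alpha_j+\bar\alpha_l|$, we have
$\|A(I+A+B)^{-1}\|\le M$, and (\ref{mod}) holds. Let all entries of $z$ equal
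$R/n$. Then $\|x^*\|\le R$, $\|u^*\|\le MR$ and $x^*=(R/n)\Gamma$, where
$\Gamma_{jl}=1/(\alpha_j+\bar\alpha_l)$.

Let $\Pi(\zeta)$ be the product of the factors $1+r_i(\zeta-\frac12)$ over the
calls made so far to $A$. The resolvent of $B$ multiplies each column by a
scalar. By induction, every column of every computed matrix therefore has the
form $(p(\alpha_j)/\Pi(\alpha_j))_j$, where $p$ is a complex polynomial with
$\deg p\le\deg\Pi$. Hence the output has rank at most $k+1<n$.

By Cauchy's determinant formula, $\Gamma$ is positive definite and
\[
(\Gamma^{-1})_{jj}
=2a_j\prod_{l\ne j}\frac{|\alpha_j+\bar\alpha_l|^2}{|\alpha_j-\alpha_l|^2}
=2a_j\prod_{l\ne j}\left(1+\frac1{M^2\sinh^2((j-l)h/2)}\right).
\]
Use $|\sinh y|\ge|y|$ and $\prod_{l\ge1}(1+b^2/l^2)\le e^{\pi b}$ with
$b=2/(Mh)$. This gives
\[
(\Gamma^{-1})_{jj}\le e^{nh+4\pi/(Mh)}=e^{4\sqrt{\pi n/M}}.
\]
The distance from $\Gamma$ to any singular matrix is at least
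$1/\mbox{tr}\,\Gamma^{-1}$. Consequently,
\[
\eps\ge Rn^{-2}e^{-4\sqrt{\pi n/M}}.
\]
Let $\Lambda=\log(R/\eps)$. Then either $4\sqrt{\pi n/M}\ge\Lambda/2$, or
$n\ge e^{\Lambda/4}\ge Me^{\Lambda/8}\ge M\Lambda^2/128$. In both cases
$n\ge M\Lambda^2/(64\pi)$.
\end{proof}

\begin{remark}\rm
Part (ii) applies to every modulus with $M=1$. Hence both terms in Theorem
\ref{main}(i) are necessary, up to constants depending on $\theta$. For
$\eps\le R/\max\{8,M^8\}$, the bound in Theorem \ref{main}(ii) has optimal order
jointly in $M$ and $\eps$.
\end{remark}

\section{Applications}

In both applications we verify (\ref{mod2}). Given $g$, $w$ and $t$, let
$u=J_{t\Phi_g}(w)$, $u'=J_{t\Phi}(w)$, $x=X_g(u)$ and $x'=X(u')$. Then
\begin{equation}\label{two}
\begin{aligned}
u&=J_{tA^{-1}}(w+tKx),&\qquad x&=J_B(z+g-K^*u),\\
u'&=J_{tA^{-1}}(w+tKx'),& x'&=J_B(z-K^*u').
\end{aligned}
\end{equation}

\subsection{Separable problems and linear programming}

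Let $H=\mathbb R^q$ and $G=\mathbb R^p$, and let $K$ be a matrix with $\|K\|=1$.
We call an operator \emph{separable} if it is a product of maximal monotone
operators on $\mathbb R$. The number $\chi=\chi(K)\ge1$ in (\ref{chi}) is a
variant of the condition number for weighted least squares studied in \cite{Ste}.
Proximity bounds for separable problems that depend only on the matrix also
underlie the scaling method of \cite{HS}.

\begin{proposition}\label{sep}
If $A$ and $B$ are separable, then (\ref{mod}) holds with
$\omega(\tau)=\chi\tau$ for every $z$.
\end{proposition}

\begin{proof}
A scalar resolvent is nondecreasing and $1$-Lipschitz. By (\ref{two}), there are
nonnegative diagonal matrices $D$ and $E$ such that $v=u-u'$ satisfies
$v=DK(x-x')$ and $x-x'=E(g-K^Tv)$. Thus
\[
v=(I+DKEK^T)^{-1}DKEg.
\]
The inverse exists because $DKEK^T$ has nonnegative eigenvalues. By continuity,
it suffices to bound this expression when $D$ and $E$ are positive definite. In
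that case $v$ is the least squares solution of the system $v=0$, $K^Tv=g$ with
weights $D^{-1}$ and $E$. A nonsingular square subsystem sets some coordinates of
$v$ to zero. It determines the others, if any, by an equation
$F^T\tilde v=\tilde g$, where $F$ is a nonsingular square submatrix of $K$ and
$\tilde g$ is a subvector of $g$. Theorem \ref{BTthm} gives
$\|v\|\le\chi\|g\|$, and Proposition \ref{equiv} applies.
\end{proof}

Thus Theorem \ref{main}(ii) holds with $M=\chi$ for every solvable separable
problem (\ref{P}). Since $\chi$ does not change when $A$ and $B$ are multiplied
by a large number, we can also remove the strongly monotone term.

\begin{corollary}\label{zero}
Let $A$ and $B$ be separable. Suppose that $u^\circ\in A(Kx^\circ)$ and
$0\in K^Tu^\circ+B(x^\circ)$ for some $x^\circ$ and $u^\circ$ of norm at most a
given number $R$. For $0<\eps<R$, at most $C\chi\log^2(2\chi R/\eps)$ iterations
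produce $x,u,g,d$ such that
\[
u\in A(Kx+d),\qquad g\in K^Tu+B(x),\qquad\|g\|\le\eps,\qquad\|d\|\le\eps.
\]
The value of $\chi$ need not be known.
\end{corollary}

\begin{proof}
Let $\nu=\eps/(4R)$, and consider (\ref{P}) with the operators $A/\nu$ and
$B/\nu$ and with $z=0$. The quadruple $(x^\circ,u^\circ/\nu,x^\circ,0)$ is
admissible for this problem. By Proposition \ref{sep}, there is a multiplier with
$\|u^*\|\le R/\nu+\chi R$. By (\ref{mono}), $\|x^*\|\le2R$. For any $M\ge\chi$,
Theorem \ref{main} therefore applies with $\omega(\tau)=M\tau$ and with $2R/\nu$
in place of $R$.

Stop at the first cycle with $12M\phi/\eta\le\eps$. This takes at most
$CM\log^2(2MR/\eps)$ iterations. Corollary \ref{cert} gives an admissible
quadruple $(x,\tilde u,\tilde g,d)$ with $\|x\|\le3R$ and
$\|\tilde g\|,\|d\|\le\eps$. Then $u=\nu\tilde u$ and $g=\nu(\tilde g-x)$ have
the required properties.

The inclusions hold for every $M\ge1$, and the residuals are computed. We may
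therefore try $M=1,2,4,\dots$ until both residuals are at most $\eps$. This
changes the total cost by a constant factor.
\end{proof}

For example, let $f(u)=\sum_if_i(u_i)$ with proper, lower semicontinuous convex
functions $f_i$, and suppose that the problem
\[
\mbox{minimize } f(u)\quad\mbox{subject to } K^Tu=b
\]
has a Kuhn--Tucker pair whose components have norm at most $R$. Take
$A=(\partial f)^{-1}$ and $B(x)=-b$. The point $u$ of Corollary \ref{zero} is an
exact minimizer of $f-\pair{d}{\cdot}$ subject to $K^Tu=b+g$. Linear programs,
with or without bounds on the variables, are included.

\begin{remark}\rm
The number $\chi(K)$ is invariant under scaling of $K$. For an unnormalized
matrix $K$, let $\kappa$ be the circuit imbalance of the kernel of $(K^T\ \ I)$,
that is, the largest ratio of the absolute values of two nonzero entries of a
kernel vector of minimal support. This is the parameter used in \cite{CHTV}. The
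entries of each $F^{-1}$ in (\ref{chi}) have absolute value at most $\kappa$, so
$\chi(K)\le q\kappa\|K\|$. For a totally unimodular matrix, $\kappa=1$. In
particular, a transportation problem with $n$ sources and $n$ sinks has $q=2n$
and $\|K\|=\sqrt{2n}$. Corollary \ref{zero} then gives
$O(n^{3/2}\log^2(2nR/\eps))$ iterations, whatever the separable convex costs.
\end{remark}

\subsection{Bounded pointwise operators}

Let $G=H=L^2(\Omega)$ for a probability space $\Omega$, and let $K=I$. Let $A$ be
the subdifferential of
\[
x\mapsto\int_\Omega f(\zeta,x(\zeta))\,d\zeta,
\]
where $f$ is measurable, $f(\cdot,0)$ is integrable, and each $f(\zeta,\cdot)$ is
convex and $a$-Lipschitz. Let $B$ be a maximal monotone operator all of whose
resolvents are nonexpansive in the $L^1$ norm. Examples of such $B$ are the
negative Laplacian and $p$-Laplacian, the subdifferential of the total variation,
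and their analogues on graphs; see \cite{BeC}. Since $A$ is defined everywhere,
$x^*=J_{A+B}(z)$ exists for every $z$.

\begin{corollary}
Under these assumptions, (\ref{P}) has modulus
$\omega(\tau)=\max\{\tau,\sqrt{2a\tau}\}$. If $R\ge\max\{a,\|x^*\|\}$ and
$0<\eps<R$, then (\ref{alg}) reaches accuracy $\eps$ within
\[
C\sqrt{a/\eps}+C\log^2(4R/\eps)
\]
iterations. In particular, the distance to $J_{A+B}(z)$ is $O(1/k^2)$ after $k$
iterations, with a constant depending only on $a$ and $R$.
\end{corollary}

\begin{proof}
We use the $L^1$ argument of Br\'ezis and Strauss \cite{BS}. The resolvent
$J_{tA^{-1}}$ acts pointwise, by nondecreasing $1$-Lipschitz functions with
values in $[-a,a]$. Hence (\ref{two}) gives $u-u'=D(x-x')$ for a measurable
function $D$ with $0\le D\le t$. There are $b\in B(x)$ and $b'\in B(x')$ with
$b-b'=g-(1+D)(x-x')$. For $r=1/(1+t)$, the assumption on $J_{rB}$ gives
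\begin{align*}
\|x-x'\|_1&\le\|(1-r-rD)(x-x')+rg\|_1\\
&\le(1-r)\|x-x'\|_1-r\|u-u'\|_1+r\|g\|_1.
\end{align*}
Thus $\|u-u'\|_1\le\|g\|_1\le\|g\|$. Since $|u-u'|\le2a$, we obtain
$\|u-u'\|^2\le2a\|g\|$. Moreover, $\|u^*\|\le a\le\omega(R)$. The result follows
from Proposition \ref{equiv} and Theorem \ref{main}(i) with $\theta=1/2$.
\end{proof}

\section{Conclusion}

Under condition (\ref{mod}), the worst-case number of resolvent evaluations that
a span method needs to compute the resolvent of a sum is $\omega(\eps)/\eps$, up
to a squared logarithm. For H\"older and Lipschitz moduli we determined its exact
order. No continuity of the multiplier with respect to the translation is needed.
This is why the bound for separable programs is governed by the constraint
matrix.

Several questions remain. We do not know whether the integral (\ref{dini}) is the
exact order for every modulus. The lower bounds were proved only for span
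methods, and we make no claim of optimality for the two special classes of
Section 5. Finally, the absolute constants in our analysis are large, and it
remains to be seen whether the schedule (\ref{par}) is effective in computations
with moderate values of $\eta$.

\end{document}
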